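# WHAT COMPRESSION CAN (AND CANNOT) LEARN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several theories explain feature learning by letting each layer reshape the covariance geometry of its inputs. The Storage, Compression, and Targets framework proposes that compression alone is enough once associations are stored. We determine exactly which data sets this mechanism can tell apart in a wide, deep, nonlinear network. One Hebbian write followed by label-free compression has the same distinguishing power as the two-dimensional Weisfeiler–Leman test on the Gram matrix of the data. The same test bounds recursive feature machines and layerwise spectral methods of any depth. On data in general position, compression networks with a fixed readout can therefore approximate every learning rule that is invariant under rotations and reordering of the data. On structured data they can fail completely. We give a task that a single neuron learns by perturbed gradient descent in polynomial time. On the same sign-augmented samples, all these methods stay at chance until they have exponentially many examples. Without augmentation, they need exponentially accurate averages in a statistical-query model.

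## 1 INTRODUCTION

A layer can learn features by changing the metric through which all its neurons read their input, or by letting individual neurons specialize. Many tractable theories keep only the first mechanism. Recursive feature machines (RFM) learn a metric from gradient covariances (Radhakrishnan et al., 2024), and deep RFM does so at every layer (Beaglehole et al., 2024). Neural LoFi alternates spectral filters with random nonlinear layers (Dandi et al., 2026).

The Storage, Compression, and Targets (SCT) framework of Anonymous (2027) isolates the simplest such operation, $W\mapsto W(I-\eta C)$, where $C$ is the input covariance of the layer. It argues that this compression drives feature learning without further storage. That work proves that deep *linear* compression sees only the input covariance, and that a nonlinear layer exposes more. It leaves open what a deep nonlinear stack can learn, and whether that accounts for what gradient descent learns.

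Existing lower bounds do not settle this. Most concern features fixed before training (Daniely & Malach, 2020; Damian et al., 2022; Barzilai, 2026). The closest result, by Abedsoltan et al. (2026), separates two-layer networks superpolynomially from RFM. It treats one global metric, and the network is fitted by empirical risk minimization. Tomàs Bernal et al. (2026) observe experimentally that symmetric training sets can stall RFM. To our knowledge, no earlier sample-complexity separation covers adaptive kernels of unbounded depth.

We treat the training set as a graph weighted by inner products and apply the test of Weisfeiler & Leman (1968), abbreviated WL. We borrow three ideas from work on graphs. Programs with boundedly many indices are limited by WL (Maron et al., 2019; Geerts & Reutter, 2022). Generic analytic maps encode multisets (Amir et al., 2023; Hordan et al., 2024). Hidden sign choices defeat WL (Cai et al., 1992; see also Hordan et al., 2026). Our task also mixes sparse and dense parity examples, as in Abbe et al. (2023).

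We prove three results.

- **A characterization.** In a randomly initialized multilayer perceptron, one write followed by compression distinguishes exactly what two-dimensional WL distinguishes (Thm. 2.4).
- **Universality on generic data.** Such networks, with a fixed readout, approximate every invariant learning rule (Cor. 2.5).
- **An exponential separation.** One neuron trained in polynomial time outperforms all of them, along with deep RFM, Neural LoFi and their analogues of any fixed tensor order (Thm. 3.1).

## 2 COMPRESSION IN DEEP NONLINEAR NETWORKS

A data set is a list $D=((x_i,y_i))_{i\le N}$ in $\mathbb R^d\times\mathbb R$, with repetitions allowed. We write $\mathbb E_D$ for the average over an example $(z,y)$ of the list.

### 2.1 Compression networks

**Definition 2.1 (Compression network).** Let $\phi$ be continuous and of polynomial growth. At time $t$, a network of width $m$ and depth $L$ computes

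$$h_0^t(x)=x,\qquad h_\ell^t(x)=m^{-1/2}\phi\big(W_\ell^t h_{\ell-1}^t(x)\big).$$

The entries of $W_\ell^0$ are independent $\mathcal N(0,\alpha_\ell^2)$. With $C_\ell^t=\mathbb E_D[h_\ell^t(z)h_\ell^t(z)^\top]$ and independent vectors $b_\ell\sim\mathcal N(0,I_m)$, all layers are updated simultaneously by

$$W_\ell^{t+1}=\underbrace{W_\ell^t\big(\rho_{\ell t}I-\eta_{\ell t}C_{\ell-1}^t\big)}_{\text{compression}}+\underbrace{\omega_{\ell t}\,b_\ell\,\mathbb E_D\big[e^{\beta y}h_{\ell-1}^t(z)\big]^\top}_{\text{storage}}.\tag{1}$$

The real numbers $(\alpha,\rho,\eta,\omega,\beta)$ form the *schedule*. The *output* at $x$ is the mean activity $m^{-1/2}\mathbf 1^\top h_L^T(x)$ after $T$ updates, in the limit $m\to\infty$. The network is *single-write* if all $\omega_{\ell t}$ except $\omega_{2,0}$ vanish.

Equation (1) is the SCT update with weight decay and fixed random targets $b_\ell e^{\beta y}$. A single-write network reads the labels once, in one layer.

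### 2.2 Learners of bounded order

Our lower bounds apply to a much larger class.

**Definition 2.2 (Statistics and learners).** For $\kappa\ge2$, the *statistics of order $\kappa$* are the real functions of $D$ and of a tuple $\mathbf x$ of $\kappa$ inputs obtained by finitely many of the following steps. In each, $F$ is an arbitrary function and the $S_j$ are earlier statistics.

1. Take the inner product of two entries of $\mathbf x$.
2. Form $F(S_1(\mathbf x_1),\dots,S_J(\mathbf x_J))$, where each $\mathbf x_j$ is a $\kappa$-tuple of entries of $\mathbf x$.
3. Form $\mathbb E_D\,F(y,S_1(\mathbf x_1),\dots,S_J(\mathbf x_J))$, where each $\mathbf x_j$ is a $\kappa$-tuple of entries of $(\mathbf x,z)$.

A *learner of order $\kappa$* predicts $S(x,\dots,x)$, for a statistic $S$ that may depend on $N$ and $d$. A *pair learner* has order two.

There is no bound on the number of steps, and no continuity assumption.

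**Proposition 2.3.** *The following are pair learners:*

- *every compression network;*
- *kernel ridge regression with a rotation-invariant kernel;*
- *RFM started at $M=I$, with any number of iterations and any kernel that is a function of $x^\top Mx$, $x^\top Mx'$ and $x'^\top Mx'$;*
- *fully connected deep RFM and Neural LoFi of any depth, with infinitely wide Gaussian random layers, ridge readouts, and spectral cutoffs that do not split an eigenspace.*

The proof is in App. A.

### 2.3 Compression computes the Weisfeiler–Leman coloring

Let $Y(x)$ be the multiset of labels that $x$ carries in $D$, which is empty for an unseen input. The two-dimensional WL colors of a pair of inputs are

$$c_0(x,x')=\big(\|x\|^2,\langle x,x'\rangle,\|x'\|^2,Y(x),Y(x')\big),$$

$$c_{r+1}(x,x')=\Big(c_r(x,x'),\ \{\!\{(c_r(x,x_i),c_r(x_i,x')):i\le N\}\!\}\Big),$$

where double braces denote a multiset. The color of a query $x$ at round $r$ is $c_r(x,x)$.

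**Theorem 2.4 (What compression sees).** *Consider two data sets of the same size, each with a query.*

*(a) If the queries have the same color at every round, then every pair learner, and hence every compression network, gives them the same output.*

*(b) If their colors differ at round $r\ge1$, then the single-write network with $\phi=\sin+\cos$, depth $2r+2$ and $r+1$ updates gives them different outputs for Lebesgue-almost every schedule.*

Part (b) is proved in App. B. The network has no units indexed by pairs of examples. The pair colors are instead held in the correlations between its activities at two different training times. Each compression step multiplies two such kernels, which performs one round of refinement.

Thus further Hebbian writes, label-weighted covariances and gradient outer products add no distinguishing power to compression. On generic data, nothing can.

**Corollary 2.5 (Universality in general position).** *Fix $N$ and $d$. Let $(D,x)$ be random, with the numbers $\langle x,x_i\rangle$ almost surely distinct. Let $R(D,x)$ be any Borel learning rule invariant under reordering the examples and under orthogonal maps of all inputs. For every $\epsilon>0$ there are single-write networks $f_1,\dots,f_J$, of depth six with three updates, and a polynomial $P$ such that*

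$$\Pr\big(|R-P(f_1,\dots,f_J)|>\epsilon\big)<\epsilon .$$

For example, $R$ can be the expected prediction of a fully connected network trained by gradient descent from Gaussian weights. This confirms the SCT proposal as a statement about expressive power. It gives no bound on cost or stability.

## 3 WHAT ONE NEURON LEARNS AND COMPRESSION DOES NOT

### 3.1 The task

From now on $\phi=\sin+\cos$. Fix odd integers $p\ge3$ and $k\ge1$, and an integer $q\ge2p$.

A *gadget* is a complete graph on $\{0,\dots,p\}$ with one input coordinate per edge. Its *star* $U_v$ is the set of $p$ edges at $v$. Edges in $U_0$ are *outer*, and the rest are *inner*. We take $k$ blocks of $q$ disjoint gadgets, so $d=kq\binom{p+1}2$.

An *orbit* is the set of all coordinatewise sign changes of one input. We use three kinds.

- A *pin* orbit contains the two vectors equal to $\pm2$ on one inner coordinate and zero elsewhere.
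- A *short* orbit contains all $\pm1$ vectors supported on one star $U_v$ with $v\ge1$.
- A *long* orbit selects one gadget per block, and contains all $\pm1$ vectors supported on the union of their outer stars.

The labels come from one neuron, $y(x)=\phi(\frac\pi2\sum_e x_e)$. This equals $-1$ on pins. On a short or long orbit with support $U$,

$$y(x)=(-1)^{(|U|-1)/2}\prod_{e\in U}x_e.\tag{2}$$

Each inner edge lies in two short stars. The parity on an outer star is therefore the product of the parities on the $p$ short stars of its gadget. This is the relation a learner can use to pass from short examples to long ones.

There are exactly $d$ pin and short orbits, and we give each weight one. The $q^k$ long orbits share equally a total weight $B\in[d^2,2d^2]$. We choose $B$ so that $\theta=q/B$ satisfies

$$|\theta-(i/q)^j|\ge d^{-4}\qquad\text{for all integers }0\le i\le q,\ 0\le j<k.\tag{3}$$

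This is possible because (3) excludes length at most $2d^{-3}$ from an interval of length at least $d^{-2}$. The distribution $\mu$ picks an orbit in proportion to its weight, then a uniform point in it. Long inputs have probability at least $1-1/d$. The *error* of a predictor $f$ is $\Pr_\mu(yf(x)\le0)$.

### 3.2 The separation

Corollary 2.5 shows that arbitrary exact programs can use accidental irregularities of a sample to identify each example. We consider two models that remove this possibility.

- **Augmentation.** A *plain sample* of size $n$ consists of $n$ independent draws from $\mu$. The *augmented sample* replaces each draw by its whole labeled orbit, with repetitions so that all draws weigh equally.
- **Tolerance.** As in the statistical-query model (Kearns, 1998), the integrands in step 3 satisfy $|F|\le1$, and each average may be replaced by any number within $\tau$ of it.

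**Theorem 3.1 (Exponential separation).** *Let $\Delta=(p/q)^k$. There is an absolute constant $C$ for which the following hold.*

*(a) Train the neuron $x\mapsto\phi(\langle w,x\rangle)$ from $w=0$ by perturbed gradient descent on the square loss. Given a plain or augmented sample with $n\ge d^C$, it reaches error at most $6/d$ within $d^C$ steps, with probability at least $1-2/d$. This remains true if each gradient coordinate is perturbed adversarially by up to $d^{-C}$.*

*(b) Given an augmented sample and exact arithmetic, every learner of order $\kappa<p$ has expected error at least*

$$\tfrac12\big(1-1/d-(n+1)^p\Delta\big).$$

*(c) Consider a learner of order $\kappa<p$ with $J$ averaging steps, run on a plain sample with tolerance*

$$\tau\ge\Delta+\sqrt{2\log(2dJ\,5^{\kappa d})/n}.$$

*With probability at least $1-1/d$, there are valid answers for which its error is at least $\frac12(1-1/d)$. If the averages are taken over $\mu$ itself, $\tau\ge\Delta$ suffices.*

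The proof is in App. C. For $p=3$ and $q=6$ we have $\Delta=2^{-d/36}$. Every method of Prop. 2.3 then needs $2^{\Omega(d)}$ examples in model (b), or tolerance $2^{-\Omega(d)}$ on $\mu$, whatever its depth and running time. With $p$ fixed and $k\asymp\log q$, the orbits have polynomial size, and the lower bound is still $d^{\Omega(\log d)}$.

The neuron has no advantage from knowing the coordinates, since its initialization and perturbations are rotation invariant.

### 3.3 A 24-point example

The gap already appears with a standard activation and with both learners at infinite width.

**Proposition 3.2.** *Take one gadget with $p=3$. Train on its 24 short inputs in $\mathbb R^6$, and test on the eight sign vectors supported on $U_0$.*

*Every pair learner gives all eight the same output, and so misclassifies at least four.*

*Let $\sigma$ have a bounded continuous third derivative with $\sigma'''(0)\ne0$, as $\tanh$ does. Let $f(x)=\mathbb E[a\,\sigma(\langle w,x\rangle)]$, with independent uniform $a=\pm1$ and $w\sim\mathcal N(0,\alpha^2I)$. For any fixed step size and all sufficiently small $\alpha$, one mean-field gradient step on $w$ for the square loss classifies all eight correctly.*

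## 4 DISCUSSION

Linear compression sees the input covariance. Nonlinear compression sees the two-dimensional WL coloring of the data. In general position this coloring determines the data up to rotation and reordering. On structured data it can miss relations that gradient descent finds quickly. In Thm. 3.1, the neuron commits to a sign for each inner coordinate and then fits the outer coordinates consistently. A learner of order below $p$ can never compare all the short stars of a gadget with its outer star at once.

The results have limits. Theorem 2.4(b) uses one activation and a schedule that varies across layers and time, and it gives no rate. The exponential separation uses a periodic neuron and a designed distribution. The lower bounds do not cover finite-width networks, coordinate-aware methods such as convolutions, or exact arithmetic on plain samples. A natural next question is whether finite-width fluctuations let compression make the sign choices that its infinite-width limit cannot.

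## A PROOFS ON PAIR LEARNERS

### A.1 Proof of Proposition 2.3

**Compression networks.** Fix a layer and condition on the layers below it, which do not depend on its weights. Write $h^t$ for its input and $K^{ts}(x,x')=\langle h^t(x),h^s(x')\rangle$. Let $u^{ts}(x)$ be one coordinate of $W^th^s(x)$, and let $b$ be the corresponding coordinate of $b_\ell$. By (1),

$$u^{t+1,s}(x)=\rho_t u^{ts}(x)-\eta_t\mathbb E_D\big[u^{tt}(z)K^{ts}(z,x)\big]+\omega_t b\,\mathbb E_D\big[e^{\beta y}K^{ts}(z,x)\big].\tag{4}$$

The neurons are conditionally independent and identically distributed. For each, $b$ and the variables $u^{ts}(x)$ are jointly centered Gaussian, with $\operatorname{Cov}(u^{0s}(x),u^{0s'}(x'))=\alpha^2K^{ss'}(x,x')$.

Apply (4) to one argument of a covariance at a time. This expresses all covariances through $K$ by sums, products and averages over one further input. The conditional mean of the next kernel is $\mathbb E[\phi(u^{tt}(x))\phi(u^{ss}(x'))]$, a continuous function of three such covariances.

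By Chebyshev's inequality and induction over layers, all kernels converge in probability to pair statistics. So does the output, whose limit is a function of the variance of $u^{TT}(x)$.

**The other methods.** Let $h$ be a feature map into a Hilbert space whose kernel is a pair statistic. Call an operator *accessible* if it has the form

$$M=cI+\sum_{i,j}A(x_i,x_j)h(x_i)h(x_j)^\top,$$

where $A$ is a pair statistic and $c$ is a statistic depending only on $D$. Then $\langle h(x),Mh(x')\rangle$ is a pair statistic, because the sums can be taken one index at a time. For the same reason, sums and products of accessible operators are accessible.

Covariances weighted by any function of the label are accessible, since inner products detect equality of inputs.

If $M$ is accessible and self-adjoint, the traces of $(M-cI)^j$ for $1\le j\le N$ are statistics. They determine the nonzero eigenvalues of $M-cI$ with multiplicity. By interpolation, any spectral function of $M$ is then a polynomial in $M$ whose coefficients are statistics, and so is accessible. This covers ridge regression, matrix powers and spectral cutoffs.

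In RFM, the gradient of the ridge predictor at $x_i$ has the form $M\sum_jA(x_i,x_j)x_j$ for a pair statistic $A$. The average gradient outer product and its powers are therefore accessible. Finally, an infinitely wide Gaussian layer transforms a kernel by step 2 of Def. 2.2. Deep RFM and Neural LoFi are compositions of these operations. ∎

### A.2 Proof of Theorem 2.4(a)

By induction on $r$, the color $c_r(x,x')$ determines $c_r(x',x)$. It also determines $c_r(x,x)$. Indeed, $c_{r+1}(x,x)$ is determined by $c_r(x,x)$ and the multiset of the $c_r(x,x_i)$, and both can be read from $c_{r+1}(x,x')$.

We claim that every pair statistic is a function of $c_r(x,x')$ for some $r$. Steps 1 and 2 preserve this property by the preceding paragraph. In step 3, the color of every pair from $(x,x',z)$ is determined by $c_r(x,x')$, $c_r(x,z)$ and $c_r(z,x')$. These colors also contain $Y(z)$, and averaging the integrand over $y\in Y(z)$ does not change its mean over $D$. The mean is therefore a function of $c_{r+1}(x,x')$. ∎

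## B COMPRESSION ATTAINS THE COLORING

We build one schedule that separates the two queries, then use analyticity to pass to almost every schedule.

**Notation.** Let $a^t(x)$ be the limiting Gaussian pre-activation of a neuron in a given layer, and put

$$\Gamma^{ts}(x,x')=\big(\mathbb E\,a^t(x)^2,\ \mathbb E\,a^t(x)a^s(x'),\ \mathbb E\,a^s(x')^2\big).$$

Since $\phi(u)\phi(v)=\cos(u-v)+\sin(u+v)$, the kernel of that layer is

$$K^{ts}(x,x')=\exp\big(-\tfrac12\mathbb E(a^t(x)-a^s(x'))^2\big).\tag{5}$$

The output is $\exp(-\frac12\mathbb E\,a^T(x)^2)$, taken at the last layer. By (4) and (5), it is real analytic in the schedule and continuous in the data.

### B.1 Proof of Theorem 2.4(b)

A nonzero analytic function vanishes only on a null set, so one separating schedule is enough.

We consider only the finitely many tuples of training inputs and queries within each of the two data sets. A quantity *determines* another if equal values of the first imply equal values of the second, across all these tuples and both data sets. We repeatedly use that finitely many distinct analytic functions take distinct values at a generic point.

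We may multiply the weights of a layer at time $t$ by arbitrary positive *gains* $\gamma_t$. To do so, multiply $\alpha$ by $\gamma_0$, multiply $(\rho_t,\eta_t)$ by $\gamma_{t+1}/\gamma_t$, and multiply $\omega_t$ by $\gamma_{t+1}$. Unless stated otherwise, a layer has $\alpha=\rho_t=1$ and $\eta_t=\omega_t=0$ before gains are applied.

Let $T=r+1$. We establish the following for $j=0,\dots,r-1$.

> $(H_j)$ The first $2j+2$ layers can be scheduled so that, at layer $2j+2$, all variances are positive and $\Gamma^{ts}(x,x')$ determines $c_j(x,x')$ for all distinct $t,s\in\{j+1,\dots,T\}$.

**The write gives $(H_0)$.** Give layer 1 gains $\gamma_t$, so that its kernel is

$$K^{ts}(x,x')=\exp\big(-\tfrac12\|\gamma_tx-\gamma_sx'\|^2\big).$$

For $t\ne s$ and generic gains, this determines $(\|x\|^2,\langle x,x'\rangle,\|x'\|^2)$.

Set $\omega_{2,0}=1$ and $F_t(x)=\mathbb E_D[e^{\beta y}K^{0t}(z,x)]>0$. At layer 2, for $t,s\ge1$,

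$$\Gamma^{ts}(x,x')=\big(1+F_t(x)^2,\ K^{ts}(x,x')+F_t(x)F_s(x'),\ 1+F_s(x')^2\big).$$

This determines $F_t(x)$, $F_s(x')$ and $K^{ts}(x,x')$. As $\gamma_0=\gamma_t\to\infty$, we have $F_t(x)\to N^{-1}\sum_{y\in Y(x)}e^{\beta y}$. Different multisets $Y(x)$ thus give different analytic functions of $(\beta,\gamma)$. A generic choice proves $(H_0)$.

**One compression step refines the colors.** Assume $(H_j)$ with $j\le r-2$. Put $u=j+1$, and consider distinct $t,s>u$.

*Layer $2j+2$.* Apply new gains $\gamma_t$. With $\Gamma^{ts}=(\Gamma_1,\Gamma_2,\Gamma_3)$ taken before the gains, the kernel becomes $K^{ts}=e^{-Q^{ts}}$, where

$$Q^{ts}=\tfrac12\big(\gamma_t^2\Gamma_1-2\gamma_t\gamma_s\Gamma_2+\gamma_s^2\Gamma_3\big).$$

For generic gains, the kernel at any two distinct times determines the corresponding $\Gamma$. Now consider

$$\Sigma(x,z,x')=K^{tu}(x,z)+K^{us}(z,x').$$

Exponentials of distinct quadratic forms are linearly independent, as one sees by restricting to a generic ray. As a function of $\gamma$, the sum $\Sigma$ therefore determines its two forms as an unordered pair. It also determines their order: the first contains $\gamma_t^2$ with a positive coefficient, and the second does not involve $\gamma_t$. So, for generic gains, the number $\Sigma(x,z,x')$ determines the ordered pair $(c_j(x,z),c_j(z,x'))$.

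*Layer $2j+3$.* Use a constant gain $\lambda$. Since $K^{tt}(x,x)=1$, its kernel is $\widetilde K^{ts}=\exp(\lambda^2(K^{ts}-1))$. Hence

$$\mathbb E_D\big[\widetilde K^{tu}(x,z)\widetilde K^{us}(z,x')\big]=e^{-2\lambda^2}\,\mathbb E_D\,e^{\lambda^2\Sigma(x,z,x')}.\tag{6}$$

For generic $\lambda$, this determines the multiset of the numbers $\Sigma(x,x_i,x')$.

*Layer $2j+4$.* Compress once, at time $u$, with rate $\eta$. At all later times the weights are $W^0(I-\eta C^u)$, so

$$\mathbb E\,a^t(x)a^s(x')=\widetilde K^{ts}(x,x')-2\eta\,\mathbb E_D\big[\widetilde K^{tu}(x,z)\widetilde K^{us}(z,x')\big]+\eta^2V^{ts}(x,x'),\tag{7}$$

where $V$ does not depend on $\eta$. For generic small $\eta$, all variances are positive and the value of this polynomial determines its coefficients. The constant coefficient determines $c_j(x,x')$. By (6), the linear coefficient determines the multiset in the definition of $c_{j+1}(x,x')$. This proves $(H_{j+1})$.

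**The last round.** Starting from $(H_{r-1})$, make the same construction with $u=r$, $t=s=T$ and $x=x'$. Now $\Sigma=2K^{Tu}(x,z)$, which determines $c_{r-1}(x,z)$. The variance (7) at layer $2r+2$ therefore determines the multiset of the $c_{r-1}(x,x_i)$. By App. A.2 it determines $c_r(x,x)$. The output is an injective function of this variance, so the two outputs differ. ∎

### B.2 Proof of Corollary 2.5

The color $c_2(x,x)$ contains every $c_1(x,x_i)$. Each of these contains $c_0(x,x_i)$ and the pairs $(c_0(x,x_j),c_0(x_j,x_i))$ for all $j$. When the $\langle x,x_i\rangle$ are distinct, they identify the indices. The color then determines the labels and the Gram matrix of $(x,x_1,\dots,x_N)$ up to reordering, and hence determines $R$.

By Lusin's theorem there is a compact set of such configurations, of probability greater than $1-\epsilon$, on which $R$ is continuous. By Thm. 2.4(b) with $r=2$, the network outputs separate any two of its points at which $R$ differs. Identify points on which all outputs agree. The quotient is compact Hausdorff, and $R$ is continuous on it. The Stone–Weierstrass theorem gives the polynomial. ∎

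## C PROOF OF THE SEPARATION

### C.1 Bounded-order learners cannot see the signs

This argument follows Cai et al. (1992). A sign change $g\in\{\pm1\}^d$ preserves the labels of pins. By (2), it multiplies all labels in any other orbit by the product of $g$ over the orbit's support.

A tuple $\mathbf x$ *covers* an orbit if the orbit's support lies in the union of the supports of its entries. For tuples of length $\kappa<p$ we have two facts.

- **(F1)** A short orbit is covered only if it contains an entry of $\mathbf x$. Any other support meets its star in at most one coordinate.
- **(F2)** A long orbit is covered only if each of its $k$ outer stars lies in the support of a long entry. Short and pin supports meet an outer star in at most one coordinate. So a fixed tuple covers a uniformly random long orbit with probability at most $(\kappa/q)^k\le\Delta$.

We treat two settings together. Each has a domain of inputs and a set of *protected* orbits.

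*Exact setting.* Draw the $n$ training orbits and a test orbit. Suppose that the test orbit is long, and that no long draw is covered by $\kappa$ of the other draws. By (F2) and a union bound, this has probability at least $1-1/d-(n+1)^p\Delta$. The domain consists of all pin, short and drawn orbits. All but the test orbit are protected. Averages are exact.

*Tolerance setting.* The domain is the support of $\mu$, and the pin and short orbits are protected. Answer each average at $\mathbf x$ by its value under $\mu$, with the integrand replaced by zero on the long orbits that $\mathbf x$ covers.

Call $g$ *admissible* for $\mathbf x$ if it preserves the label of each entry that lies in a protected orbit.

**Lemma C.1.** *In both settings, $S(g\mathbf x)=S(\mathbf x)$ for every statistic $S$ of order $\kappa<p$, every tuple $\mathbf x$ in the domain and every $g$ admissible for it.*

*Proof.* We use induction on the construction of $S$. Inner products are invariant under $g$, and admissibility passes to tuples formed from entries of $\mathbf x$. This handles steps 1 and 2.

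For step 3, split the average into orbits. The same orbits contribute at $\mathbf x$ and $g\mathbf x$, and the measure is uniform on each. For a contributing orbit $O$, we choose a sign change $g_O$ that preserves the labels on $O$ and satisfies $g_O\mathbf x=g\mathbf x$.

If $O$ is a pin orbit, or a protected orbit containing an entry of $\mathbf x$, take $g_O=g$. Otherwise $\mathbf x$ does not cover $O$. For short orbits this is (F1). For long orbits it follows from (F2) and the assumed event in the exact setting, and from the removal of covered orbits in the tolerance setting. We obtain $g_O$ by changing $g$ on one uncovered coordinate of $O$, if necessary.

For $z\in O$, the map $g_O$ is admissible for every tuple formed from $(\mathbf x,z)$. By induction, the integrand at $(g\mathbf x,g_Oz)=g_O(\mathbf x,z)$ equals the integrand at $(\mathbf x,z)$. Since $g_O$ permutes $O$, the two averages over $O$ agree. ∎

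**Proof of Theorem 3.1(b) and (c).** For a long test input $x$, every $g$ is admissible for $(x,\dots,x)$. The prediction is therefore constant on its orbit, where half the labels have each sign. In the exact setting this gives (b).

In the tolerance setting it gives error at least $\frac12(1-1/d)$. By (F2), our answers are within $\Delta$ of the averages under $\mu$, which proves the last statement of (c). The integrands produced by these answers do not depend on the sample, and there are at most $J5^{\kappa d}$ of them. By Hoeffding's inequality, with probability at least $1-1/d$, all their empirical averages are within $\sqrt{2\log(2dJ5^{\kappa d})/n}$ of their means. The same answers are then valid for the sample. ∎

### C.2 The landscape of one neuron

Put $u_e=\sin w_e$ and $\psi_U=\prod_{e\in U}u_e$. For uniform signs on a support $U$,

$$\mathbb E\Big[e^{\mathrm i\langle w,x\rangle}\prod_{e\in U}x_e\Big]=\mathrm i^{|U|}\psi_U.$$

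Short and long supports have odd size, so (2) gives $\mathbb E[y\,\phi(\langle w,x\rangle)]=\psi_U$ on those orbits. On a pin orbit this mean is $-\cos2w_e=2u_e^2-1$. Also $\phi(a)^2=1+\sin2a$, so $\phi(\langle w,x\rangle)^2$ has mean one on every orbit.

Let $M_j$ be the average of $\psi_{U_0}$ over the gadgets of block $j$. The population square loss is

$$\mathcal L(w)=2-\frac{2G(w)}{d+B},\qquad G=\sum_{e\text{ inner}}(2u_e^2-1)+\sum_{U\text{ short}}\psi_U+B\prod_{j=1}^kM_j.\tag{8}$$

**Lemma C.2.** *There is an absolute constant $c_0$ such that, with $\delta=d^{-c_0}$, every $w$ with $\|\nabla G\|\le\delta$ and $\nabla^2G\preceq\delta I$ has $\mathcal L(w)\le6/d$.*

*Proof.* We write $\approx$ and $\gtrsim$ for relations that hold up to an additive error $d^{O(1)}\delta^{1/4}$. The exponents are absolute and independent of $c_0$, which we fix last. Call a coordinate *free* if $|\cos w_e|>\delta^{1/4}$. Otherwise $|u_e|\approx1$.

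*Step 1: no inner coordinate is free.* As a function of an inner $u_e$, $G$ equals $2u_e^2+hu_e$ plus a constant, with $|h|\le2$. Thus

$$\partial_{w_e}G=(4u_e+h)\cos w_e,\qquad \partial_{w_e}^2G=4\cos^2w_e-u_e(4u_e+h).$$

If $e$ were free, then $|4u_e+h|\le\delta^{3/4}$, so $|u_e|\le0.6$. The second derivative would exceed $1$, a contradiction.

*Step 2: conditions on outer coordinates.* In a gadget, let $s_v$ be the sign of the product of the inner $u_e$ at vertex $v\ge1$. Each inner edge occurs at two vertices, so $\prod_vs_v=1$. For an outer edge $e=\{0,v\}$, put $t_e=s_vu_e$. Let $o_e$ be the product of $t_{e'}$ over the other outer edges of the gadget. Then $\psi_{U_0}=t_eo_e$.

Put $A_j=\theta^{-1}\prod_{j'\ne j}M_{j'}$, and note that $d\le\theta^{-1}\le d^2$. For an outer edge $e$ in block $j$, Step 1 gives

$$H_e:=s_v\,\partial_{u_e}G\approx1+A_jo_e.$$

Since $G$ is affine in this $u_e$, we have $\partial_{w_e}G=s_vH_e\cos w_e$ and $\partial^2_{w_e}G=-t_eH_e$. The hypotheses now give three conditions.

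1. Every outer edge satisfies $t_e+A_j\psi_{U_0}\gtrsim0$.
2. Every free edge satisfies $|H_e|\le\delta^{3/4}$, so $A_jo_e\approx-1$.
3. Any two free edges satisfy $|\partial_{u_e}\partial_{u_{e'}}G|\le2\delta^{1/4}$.

For the third, both diagonal entries of the corresponding $2\times2$ block of $\nabla^2G$ have size at most $\delta^{3/4}$. Its off-diagonal entry therefore has size at most $2\delta^{3/4}$. We then divide by the two cosines.

*Step 3: at most one block has free coordinates.* Two free edges in one gadget would have a mixed derivative of size at least $|A_jo_e|\approx1$, against condition 3. So a free edge has $|o_e|\approx1$, and its block has $|A_j|\approx1$. Two free edges in different blocks would have a mixed derivative of size at least $|A_jo_eo_{e'}|/q\approx1/q$, again against condition 3.

*Step 4: noncritical blocks.* Let $\xi=d^{O(1)}\delta^{1/4}$ dominate the errors so far, including those from replacing non-free $t_e$ by their signs in condition 1. Call block $j$ *critical* if $\big||A_j|-1\big|\le\xi$.

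A noncritical block has no free coordinates, and its edges satisfy

$$\operatorname{sign}t_e+A_j\operatorname{sign}\psi_{U_0}\ge-\xi.$$

If $|A_j|<1-\xi$, all its $t_e$ are positive, so $M_j\approx1$. If $|A_j|>1+\xi$, all its gadgets have $A_j\psi_{U_0}>0$, so $M_j\approx\operatorname{sign}A_j$. In both cases $|M_j|\approx1$.

*Step 5: no block is critical.* Suppose there are $b\ge1$ critical blocks. For every $j$, $\prod_{j'}M_{j'}=\theta A_jM_j$. So the values $|M_j|$ of the critical blocks agree up to $\approx$. For a critical $j$, Step 4 then gives

$$\theta\approx\prod_{j'\ne j}|M_{j'}|\approx|M_j|^{b-1}.$$

If $b=1$, this says $\theta\approx1$. If $b\ge2$, Step 3 lets us choose a critical block with no free coordinates. It has $|M_j|\approx i/q$ for an integer $i$, so $\theta\approx(i/q)^{b-1}$. Both cases contradict (3) when $c_0$ is large.

*Conclusion.* All blocks have $|M_j|\approx1$, so $|A_j|\approx\theta^{-1}\ge d$. Step 4 gives $M_j\approx\operatorname{sign}A_j$, and therefore $\prod_{j'}M_{j'}=\theta A_jM_j\approx1$. For large $c_0$ this product is at least $1-1/d$. The other $d$ terms in (8) are each at least $-1$, so

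$$\mathcal L\le\frac{2(2d+B/d)}{d+B}\le\frac6d.\qquad∎$$

### C.3 Proof of Theorem 3.1(a)

We use the main theorem of Yin et al. (2019), in its polynomial regime. Their algorithm takes gradient steps and, when the gradient is small, tries random perturbations drawn uniformly from a small ball.

**Fact C.3.** *For every $c>0$ there is $c'$ with the following property. Let $d\ge2$, and let $\mathcal L:\mathbb R^d\to[0,d^c]$ have $d^c$-Lipschitz gradient and Hessian. Suppose each gradient is returned with an arbitrary error of norm at most $d^{-c'}$. With suitable parameters and any starting point, perturbed gradient descent returns within $d^{c'}$ steps, with probability at least $1-1/d$, a point where $\|\nabla\mathcal L\|\le d^{-c}$ and $\nabla^2\mathcal L\succeq-d^{-c}I$.*

The loss (8) is bounded. Its gradient and Hessian are $d^{O(1)}$-Lipschitz, because $\phi$ has bounded derivatives and $\|x\|\le\sqrt d$. Choose an absolute $c$ large enough that Fact C.3 applies and its conclusion implies the hypotheses of Lemma C.2.

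For a plain or augmented sample, each coordinate of the empirical gradient is an average of $n$ independent unbiased terms. Each term is bounded by an absolute constant. It is also $O(d)$-Lipschitz in $w$ for the supremum norm, and $2\pi$-periodic in every coordinate. Apply Hoeffding's inequality on a grid of mesh $1/(dn)$ in the torus. With probability at least $1-1/d$, the gradient error has norm $O\big(d\sqrt{\log(dn)/n}\big)$ simultaneously for all $w$.

For $n\ge d^C$ and large $C$, this error plus the adversarial perturbation is at most $d^{-c'}$. Fact C.3 and Lemma C.2 give $\mathcal L\le6/d$. Each misclassified input has square loss at least one, so the error is at most $6/d$. ∎

### C.4 Proof of Proposition 3.2

The claim about pair learners follows from the proof of Lemma C.1, with the three short orbits protected.

For the network, let $\Psi(w_U)$ be the mean of $y\,\sigma(\langle w,x\rangle)$ over the orbit on a star $U$. It is odd in each of its three arguments. Its mixed derivative $\Lambda=\partial_1\partial_2\partial_3\Psi=-\mathbb E_x\sigma'''(\langle w,x\rangle)$ is bounded and continuous. Since $f=0$ initially, the gradient step is

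$$w^+=w+\eta a\sum_{v=1}^3\nabla\Psi(w_{U_v})$$

for some $\eta>0$. Call the resulting predictor $f^+$.

Suppose a sign change $g$ multiplies the labels on all four stars by the same sign $s$. The substitution $(a,w)\mapsto(sa,gw)$ preserves the initial law and sends $w^+$ to $gw^+$. Hence $f^+(gx)=sf^+(x)$. Such $g$ include $-I$ and the flips of the triangles $\{0,v,v'\}$, which together act transitively on the test inputs. So $y(x)f^+(x)$ is the same for all eight, and equals its average $\mathbb E[a\Psi(w^+_{U_0})]$.

Write $w^+_{0v}=w_{0v}+\varepsilon_v$, and let $\pi_v$ be the product of the two inner weights at $v$. The derivative $\partial_{0v}\Psi(w_{U_v})$ vanishes when either inner weight does. So $\varepsilon_v=\eta a\pi_v\Lambda_v$, where $\Lambda_v$ is an average of $\Lambda$ over a rectangle.

No $\varepsilon_v$ depends on the signs of the outer weights. Averaging $\Psi(w^+_{U_0})$ over those signs therefore gives, by oddness, a triple central difference. It equals $\varepsilon_1\varepsilon_2\varepsilon_3\Lambda_0$, where $\Lambda_0$ is an average of $\Lambda$ over a box. Thus

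$$y(x)f^+(x)=\eta^3\,\mathbb E\big[w_{12}^2w_{13}^2w_{23}^2\,\Lambda_0\Lambda_1\Lambda_2\Lambda_3\big].$$

Write $w=\alpha\zeta$ with $\zeta$ standard Gaussian. As $\alpha\to0$, each $\Lambda_v$ tends to $-\sigma'''(0)$ for fixed $\zeta$. Dominated convergence gives

$$y(x)f^+(x)=\eta^3\alpha^6\big(\sigma'''(0)^4+o(1)\big),$$

which is positive for small $\alpha$. ∎
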